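\documentclass[reqno,10pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\title[Bounded extragradient sequences and solvability]{Bounded extragradient sequences and the solvability of Lipschitz variational inequality problems without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{lem}{\textbf{Lemma}}[section]
\newtheorem{thm}[lem]{\textbf{Theorem}}
\newtheorem{cor}[lem]{\textbf{Corollary}}
\newtheorem{op}{\textbf{Open problem}}
\theoremstyle{definition}
\newtheorem{ex}[lem]{\textbf{Example}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{abstract}
Ghadampour, O'Regan, Soori and Agarwal asked whether boundedness alone of their viscosity Tseng algorithm with errors forces a variational inequality to be solvable. We answer this question for arbitrary $L$-Lipschitz operators and every closed convex subset $C$ of a Hilbert space $H$. The implication holds for all such operators and all step sizes $\lambda<1/L$ exactly when $C$ is compact, $\dim C\leq1$, or $C=H$ is a plane. If Korpelevich's step replaces Tseng's, it holds exactly when $C$ is compact or $\dim C\leq2$, and the bound $1/L$ cannot be increased on any unbounded two-dimensional set. On an unbounded two-dimensional set $C\neq H$, the implication for Tseng's step holds if $\lambda L<1/6$ and can fail if $\lambda L>3/4$. The main tool is a descent theorem for Korpelevich's step with $\lambda L<1$, valid in every Hilbert space, which needs neither monotonicity nor a potential.
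\end{abstract}

\maketitle

\section{Introduction}
Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the projection onto $C$, and $\dim C$ is the dimension of the affine hull of $C$. For an $L$-Lipschitz operator $A:H\to H$, we write $VI(C,A)$ for the set of points $p\in C$ that satisfy the variational inequality
\begin{equation}\label{vi}
\ip{Ap}{w-p}\geq0,\quad\forall w\in C.
\end{equation}

Two basic methods for \eqref{vi} are due to Korpelevich \cite{ko} and Tseng \cite{ts}. Thong and Hieu \cite{th} combined Tseng's step with the viscosity approximation of Moudafi \cite{mo}. Ghadampour, O'Regan, Soori and Agarwal \cite{gosa} then studied the following version with errors:
\begin{equation}\label{T}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
z_n=y_n-\lambda(Ay_n-Ax_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nz_n+e_n.
\end{cases}
\end{equation}
They take $\lambda L<1$, a contraction $f$, and coefficients $\alpha_n,\beta_n\geq0$ with $\alpha_n+\beta_n\leq1$ and
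\begin{equation}\label{adm}
\begin{gathered}
\sum\alpha_n\beta_n=\infty,\qquad \sum(1-\alpha_n-\beta_n)<\infty,\qquad \sum\|e_n\|<\infty,\\
\alpha_n\to0,\qquad (1-\alpha_n-\beta_n)/\alpha_n\to0.
\end{gathered}
\end{equation}
We call such $f,\alpha_n,\beta_n,e_n$ \emph{admissible}. With Korpelevich's step the algorithm reads
\begin{equation}\label{K}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
z_n=P_C(x_n-\lambda Ay_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nz_n+e_n.
\end{cases}
\end{equation}
The two algorithms coincide when $C=H$.

Theorem 3.1(i) of \cite{gosa} characterizes solvability by two conditions on \eqref{T}: $\{x_n\}$ is bounded, and $\liminf\|x_n-y_n\|=0$. Open problem 1 of that paper asks whether the second condition can be dropped. The theorem is stated for Lipschitz operators, although its proof also uses monotonicity. For monotone operators a classical averaging argument gives a positive answer (Lemma \ref{mono}). Without monotonicity, a solvable problem may have unbounded iterates, as $A=-I$ shows. What remains to be decided is the implication
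\begin{equation}\label{imp}
\{x_n\}\text{ is bounded}\quad\Longrightarrow\quad VI(C,A)\neq\emptyset.
\end{equation}

Results of this type are known for nonexpansive mappings \cite{bp}, for the proximal point algorithm \cite{ro}, and for a modified extragradient method under generalized monotonicity \cite{wxz}. Much of the recent work on nonmonotone problems starts from a Minty or weak Minty solution \cite{cnp,ddj,sfj}. In the absence of such a point, the iterates can stay near a cycle that contains no solution \cite{hmc}. A solution in \eqref{imp} may therefore have to be found away from the sequence.

The closest results are topological. By Brouwer's translation theorem \cite{br}, an orientation-preserving homeomorphism of the plane with a bounded orbit has a fixed point, and the disk chains of Franks \cite{fr} accommodate small errors; see also Massera \cite{ma}. These results need injectivity, which the maps $x_n\mapsto z_n$ above lack in general.

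In this paper we decide \eqref{imp} for every set $C$. The table shows when it holds for all Lipschitz operators and all admissible data (Theorem \ref{main}).
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
The set $C$ & Algorithm \eqref{K} & Algorithm \eqref{T}\\ \hline
compact, or $\dim C\leq1$ & yes, for every $\lambda L$ & yes, for every $\lambda L$\\ \hline
$C=H$, $\dim C=2$ & yes if $\lambda L<1$ & yes if $\lambda L<1$\\
 & no if $\lambda L>1$ & no if $\lambda L>1$\\ \hline
$C\neq H$ unbounded, $\dim C=2$ & yes if $\lambda L<1$ & yes if $\lambda L<1/6$\\
 & no if $\lambda L>1$ & no if $\lambda L>3/4$\\ \hline
noncompact, $\dim C\geq3$ & no, for every $\lambda L>0$ & no, for every $\lambda L>0$
\end{tabular}
\end{center}
This settles the question of \cite{gosa}, which allows every $\lambda L<1$. The third row also separates the two methods inside their usual step size range. We do not determine the exact threshold for \eqref{T} in that row, nor the borderline case $\lambda L=1$ for \eqref{K}.

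The main tool is Theorem \ref{descent}. For $\lambda L<1$, the two ends of a nontrivial Korpelevich step from a point of $C$ can be joined by a path $\gamma$ with $\ip{A\gamma}{\gamma'}<0$. The straight segment need not have this property. Descent of the extragradient method for gradient operators was studied in \cite{nprs}; our theorem requires no potential. It also gives \eqref{imp} in every finite dimension for real analytic operators satisfying the Frobenius condition, if $\lambda L<1/6$, or if $C=H$ and $\lambda L<1$ (Corollary \ref{analytic}).

Closed paths with $\ip{A\gamma}{\gamma'}<0$ are known as Ville cycles in consumer theory \cite{hr} and as closed transversals in foliation theory \cite{ha}. Transverse paths are used to study plane homeomorphisms in \cite{lc}. In dimension at least three we insert a closed orbit into a nonvanishing field, a classical device \cite{wi}.

\section{Preliminaries}
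For $p\in C$ let $N_C(p)=\{v\in H:\ip{v}{w-p}\leq0\ \ \forall w\in C\}$. The map $P_C$ is nonexpansive, and $p=P_Cx$ if and only if $x-p\in N_C(p)$. Hence
\[
p\in VI(C,A)\iff-Ap\in N_C(p)\iff p=P_C(p-\lambda Ap).
\]
If $C$ is unbounded, the uniform boundedness principle gives a unit vector $\xi$ such that $\ip{\xi}{\cdot}$ is not bounded above on $C$. We call $\xi$ an \emph{escape direction}. It lies in no normal cone of $C$, and it can be chosen parallel to the affine hull of $C$ when $\dim C<\infty$.

For either algorithm, let $Z$ denote the Lipschitz map $x_n\mapsto z_n$. In both cases
\begin{equation}\label{rel}
\|z_n-y_n\|\leq\lambda L\|x_n-y_n\|.
\end{equation}
If the data are admissible and $\{x_n\}$ is bounded, then $\{y_n\}$ and $\{z_n\}$ are bounded and
\begin{equation}\label{van}
\|x_{n+1}-z_n\|\to0.
\end{equation}
Our positive results use admissibility only through \eqref{van}. They therefore hold whenever $\alpha_n\to0$, $\beta_n\to1$ and $e_n\to0$.

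Let $X\subset H$ be a closed affine subspace and let $B:X\to H$ be continuous. An oriented segment $[p,q]\subset X$ is \emph{descending} for $B$ if
\[
\ip{Bw}{q-p}<0,\quad\forall w\in[p,q].
\]
A polygonal path with at least one edge is descending if all its edges are. We write $p\succ q$ if such a path leads from $p$ to $q$ in $X$. This relation is transitive and open in $X\times X$. If a $C^1$ path $\gamma$ from $p$ to $q$ satisfies $\ip{B\gamma}{\gamma'}<0$ everywhere, including at its ends, then sufficiently fine inscribed polygons are descending, so $p\succ q$.

We shall use the following lemmas.

\begin{lem}[Lin and Sternfeld \cite{ls}]\label{LS}
Every noncompact closed convex subset of a Banach space admits a Lipschitz self-mapping without fixed points.
\end{lem}

\begin{lem}[Haefliger \cite{ha}]\label{Hae}
A real analytic foliation of codimension one has no null-homotopic closed transversal.
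\end{lem}

The next lemma is a polygonal form of Poincar\'e's index argument.

\begin{lem}\label{index}
Let $X$ be an affine plane parallel to the subspace $E$. If $X$ contains a closed descending polygon for $B$, then $P_EB$ has a zero in the convex hull of that polygon.
\end{lem}
\begin{proof}
Subdivide the polygon so that any two edges either coincide or share at most an endpoint. Coinciding edges have the same orientation, since both are descending. Follow the polygon until a vertex is first repeated. This gives a simple closed descending polygon.

At each of its vertices, join the incoming and outgoing directions by their convex combinations. The resulting loop of tangent directions has winding number $\pm1$, by the theorem of turning tangents \cite{ho}. The vector $-P_EB$ makes an acute angle with each of these directions, so it has the same winding number. Hence it vanishes somewhere in the enclosed region.
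\end{proof}

For completeness we include the monotone case. The argument is the usual ergodic one; compare \cite{bk}.

\begin{lem}\label{mono}
If $A$ is monotone on $C$, $\lambda L<1$ and the data are admissible, then \eqref{imp} holds for \eqref{T}.
\end{lem}
\begin{proof}
We have $x_n-z_n-\lambda Ay_n\in N_C(y_n)$. By \eqref{rel} and monotonicity, every $p\in C$ satisfies
\begin{align*}
\|x_n-p\|^2-\|z_n-p\|^2&=\|x_n-y_n\|^2-\|z_n-y_n\|^2+2\ip{x_n-z_n}{y_n-p}\\
&\geq2\lambda\ip{Ap}{y_n-p}.
\end{align*}
The Ces\`aro means of the left side tend to zero by \eqref{van}. Thus a weak cluster point $y\in C$ of the Ces\`aro means of $\{y_n\}$ satisfies $\ip{Ap}{p-y}\geq0$ for all $p\in C$. Put $p=y+t(w-y)$ with $w\in C$, divide by $t$, and let $t\downarrow0$. This gives $y\in VI(C,A)$.
\end{proof}

\begin{lem}\label{per}
Every periodic orbit $x_{n+1}=Zx_n$ is generated by the corresponding algorithm for some admissible data.
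\end{lem}
\begin{proof}
Let $N$ be the period. Put $\alpha_n=1/(n+2)$ if $N$ divides $n+1$, and $\alpha_n=2^{-n-1}$ otherwise. Take $f\equiv x_0$, $\beta_n=1-\alpha_n$ and $e_n=\alpha_n(x_{n+1}-x_0)$. The last line of the algorithm then holds. Since $e_n=0$ when $N$ divides $n+1$, so does \eqref{adm}.
\end{proof}

\section{Main results}
Let $\sigma>0$. We say that $C$ is \emph{$\sigma$-certifying} for an algorithm if \eqref{imp} holds for every $L$-Lipschitz $A:H\to H$, every $\lambda>0$ with $\lambda L\leq\sigma$, all admissible data and every $x_0\in H$.

\begin{thm}\label{main}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$.
\begin{enumerate}
\item[(i)] If $C$ is compact or $\dim C\leq1$, then $C$ is $\sigma$-certifying for both algorithms and every $\sigma$.
\item[(ii)] If $C$ is noncompact and $\dim C\geq3$, then $C$ is not $\sigma$-certifying for either algorithm or any $\sigma$.
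\item[(iii)] If $C$ is unbounded and $\dim C=2$, then $C$ is $\sigma$-certifying for \eqref{K} when $\sigma<1$, and is not when $\sigma>1$. If $C=H$, the same is true of \eqref{T}.
\item[(iv)] If $C\neq H$ is unbounded and $\dim C=2$, then $C$ is $\sigma$-certifying for \eqref{T} when $\sigma<1/6$, and is not when $\sigma>3/4$.
\end{enumerate}
In each negative statement with $C$ unbounded, there is an operator with $VI(C,A)=\emptyset$ for which $Z$ has a periodic orbit.

In particular, \eqref{imp} holds for \eqref{T}, for all Lipschitz operators, all $\lambda L<1$ and all admissible data, if and only if $C$ is compact, $\dim C\leq1$, or $C=H$ is a plane.
\end{thm}

We first prove two theorems that give the positive statements, and a lemma that gives the planar counterexamples.

\begin{thm}\label{descent}
Let $B:H\to H$ be $\sigma$-Lipschitz with $\sigma<1$. Let $x\in C$, $y=P_C(x-Bx)$ and $z=P_C(x-By)$. If $y\neq x$, then there is a segment or a circular arc $\gamma$ from $x$ to $z$, contained in the affine hull of $x,y,z$, such that $\ip{B\gamma}{\gamma'}<0$ everywhere.
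\end{thm}
\begin{proof}
Put $a=Bx$, $b=By$, $r=x-y$, $d=x-z$ and $c(u)=B(x-u)$. After a dilation we may assume $\|r\|=1$. Write $\ell=\|d\|$. We seek a path $u$ from $0$ to $d$ with $\ip{c(u)}{u'}>0$.

The Lipschitz condition gives
\begin{equation}\label{d1}
\|r-d\|\leq\|a-b\|\leq\sigma,\qquad\|c(u)-a\|\leq\sigma\|u\|,\qquad\|c(u)-b\|\leq\sigma\|u-r\|.
\end{equation}
Let $\mathcal T$ be the convex cone generated by $x-z=d$ and $y-z=d-r$, taken with the opposite sign; thus $\mathcal T=\operatorname{cone}\{-d,r-d\}$. Testing the first projection at $x$, and the second at $x$ and $y$, we obtain
\begin{equation}\label{d2}
\ip ar\geq1,\qquad\ip{b-d}{v}\leq0\quad\forall v\in\mathcal T.
\end{equation}
Since $\|r-d\|<1$, we have $d\neq0$ and $\ip rd>\ell^2/2$. Moreover,
\begin{align}\label{d3}
\ip ad&=\ip ar+\ip b{d-r}+\ip{a-b}{d-r}\nonumber\\
&\geq1+\ip d{d-r}-\|d-r\|=\tfrac12\ell^2+\tfrac12(1-\|d-r\|)^2>\tfrac12\ell^2.
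\end{align}

If $\ip{c(td)}d>0$ for all $t\in[0,1]$, the segment is the required path. Suppose from now on that $\ip{c(td)}d\leq0$ for some $t\in[0,1]$.

\textbf{Step 1.} We locate $a$ and $r$. By \eqref{d1} and \eqref{d3}, $t>0$ and $\ip ad<t\ell^2$. Also $\ell^2\leq\ip bd\leq\sigma\ell\|r-td\|$, so
\[
\ell<\|r-td\|\leq1.
\]
Squaring the first inequality gives $2t\ip rd<1$.

Let $a_1,r_1$ be the components of $a,r$ in the direction of $d$. We have shown that $\ell/2<a_1<t\ell$, $r_1>\ell/2$ and $a_1r_1<1/2$. As $\ip ar\geq1$, the vectors $r$ and $d$ are linearly independent. Replace $a,b,c(u)$ by their orthogonal projections onto the plane spanned by $r$ and $d$. All the inequalities above for these vectors in \eqref{d2} and \eqref{d3}, and the upper bounds for $\|a-b\|$, $\|c(u)-a\|$ and $\|c(u)-b\|$, remain valid. Choose orthonormal coordinates with $d=(\ell,0)$ and $r_2>0$. Then
\[
a_2r_2>\tfrac12>a_1r_1,\qquad\|a\|\geq1.
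\]

Write $\ell=2\sin\omega$, where $0<\omega<\pi/6$. Since $r_1>\sin\omega$, the polar angle of $r$ lies in $(0,\pi/2-\omega)$. Consequently
\begin{equation}\label{d4}
a_2/a_1>r_1/r_2>\tan\omega.
\end{equation}

\textbf{Step 2.} We define the arc and check its initial point. For $-\omega\leq\tau\leq\omega$ put
\[
n(\tau)=(-\sin\tau,\cos\tau),\qquad o=n(-\omega),\qquad u(\tau)=o-n(\tau).
\]
Then $u(-\omega)=0$, $u(\omega)=d$ and $u'(\tau)=(\cos\tau,\sin\tau)$.

The angle between $r$ and $u'(\omega)$ is less than $\max\{\omega,\pi/2-2\omega\}=\pi/2-2\omega$. Hence $\ip r{u'(\omega)}>\sin2\omega=\ip d{u'(\omega)}$, and the polar angle of $r-d$ lies in $(0,\pi/2+\omega)$. It follows that
\begin{equation}\label{d5}
v_2\geq0,\quad\ip v{u'(\omega)}\leq0\quad\Longrightarrow\quad v\in\mathcal T.
\end{equation}
In particular $n(\omega)\in\mathcal T$. By \eqref{d2},
\[
\ip{a-d}{n(\omega)}\leq\ip{a-b}{n(\omega)}<1=\ip{o-d}{n(\omega)}.
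\]
Since $a_1>\sin\omega$, this gives
\[
a_2-\cos\omega<(a_1-\sin\omega)\tan\omega<(a_1-\sin\omega)\cot\omega,
\]
so $a_2<a_1\cot\omega$. Together with \eqref{d4}, this places the polar angle of $a$ in $(\omega,\pi/2-\omega)$. Therefore $\ip{c(0)}{u'(-\omega)}=\ip a{u'(-\omega)}>0$.

\textbf{Step 3.} By continuity it remains to show that $\ip{c(u(\tau))}{u'(\tau)}$ never vanishes. Suppose that it vanishes at some $\tau\in(-\omega,\omega]$. Write $u,n,c$ for the values at $\tau$, so that $c=kn$ for some real $k$. Put
\[
\varphi=\omega+\tau,\qquad\psi=\omega-\tau,\qquad k_0=2\cos\varphi-1\in(0,1).
\]
By Step 2, the angle $\vartheta$ between $n$ and $a$ lies in $(\varphi,\pi/2)$. Let $\kappa=k/\|a\|$. From $\|c-a\|<\|u\|$ and $\|a\|\geq1$ we get
\[
\kappa^2-2\kappa\cos\vartheta+1<\|u\|^2=2-2\cos\varphi<1.
\]
Thus $\kappa>0$. We may therefore replace $\cos\vartheta$ by $\cos\varphi$, which gives $(\kappa-1)(\kappa-k_0)<0$. Hence $k\geq\kappa>k_0$.

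Let $v=k_0n-d$. Its second coordinate is positive, and $\ip v{u'(\omega)}=k_0\sin\psi-\sin2\omega\leq0$. So $v\in\mathcal T$ by \eqref{d5}. The coordinates of $v$ in the orthonormal frame $(n,u'(\tau))$ are
\[
\ip vn=\cos\varphi+\cos\psi-1>0,\qquad\ip v{u'(\tau)}=-\sin\varphi-\sin\psi.
\]
Therefore
\[
\|v\|^2=1+2(1-\cos\varphi)(1-\cos\psi)+2\sin\varphi\sin\psi\geq1.
\]
Now \eqref{d2} yields
\[
\ip{c-b}v\geq\ip{c-d}v=\|v\|^2+(k-k_0)\ip nv\geq\|v\|^2,
\]
so $\|c-b\|\geq1$.

On the other hand, the polar angle of $u$ lies in $[-\omega,0]$. The unit vector $r$ thus makes a smaller angle with $u$ than the unit vector $o$ does, and $\|u-r\|\leq\|u-o\|=1$. By \eqref{d1}, $\|c-b\|\leq\sigma<1$. This contradiction completes the proof.
\end{proof}

\begin{thm}\label{alt}
Let $\dim C<\infty$. Let $\{x_n\}$ be a bounded sequence generated with admissible data, and suppose that $\liminf\|x_n-y_n\|>0$.
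\begin{enumerate}
\item[(i)] For algorithm \eqref{K} with $\lambda L<1$, the affine hull $X$ of $C$ contains a closed descending polygon for $A\circ P_C$.
\item[(ii)] For either algorithm with $\lambda L<1/6$, the set $C$ contains a closed descending polygon for $A$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Put $B=\lambda A\circ P_C$ and $p_n=P_Cx_n$. Since $z_n\in C$, \eqref{van} gives $x_n-p_n\to0$ and $p_{n+1}-Zp_n\to0$. The set $K$ of cluster points of $\{p_n\}$ is compact, and $p\neq P_C(p-Bp)$ for every $p\in K$. The maps $B$ and $\lambda A$ agree on $C$. By Theorem \ref{descent}, the compact set $\{(p,Zp):p\in K\}$ therefore lies in the open relation $\succ$ on $X$.

The pairs $(p_n,p_{n+1})$ approach this compact set. Hence there is $\eta>0$ such that, for all large $n$, we have $p_n\succ q$ whenever $q\in X$ and $\|q-p_{n+1}\|<\eta$. Choose large $i<j$ with $\|p_i-p_j\|<\eta$. Then $p_i\succ\dots\succ p_{j-1}\succ p_i$.

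(ii) Put $B=\lambda A$ and
\[
r_n=x_n-y_n,\qquad d_n=x_{n+1}-y_n,\qquad\Delta_n=y_{n-1}-y_n=r_n-d_{n-1}.
\]
After discarding finitely many terms, \eqref{rel} and \eqref{van} give $\|r_n\|\geq\varepsilon>0$ and $\|d_n\|\leq\|r_n\|/6$. Test the projection defining $y_n$ at $y_{n-1}$. For every $w\in H$ we obtain
\begin{equation}\label{b1}
\ip{Bw}{\Delta_n}\geq\ip{r_n}{\Delta_n}-\tfrac16\|w-x_n\|\|\Delta_n\|.
\end{equation}

Call an index $i$ \emph{good} if $\|r_i\|\geq\|r_{i-1}\|/3$. There are infinitely many good indices because $\|r_n\|\geq\varepsilon$. Let $i<j$ be consecutive good indices, and put $R=\|r_i\|$ and $\delta=\|\Delta_i\|$. Since $\|d_{i-1}\|\leq R/2$,
\[
\delta\geq\tfrac12R,\qquad\ip{r_i}{\Delta_i}\geq\tfrac12\big(\tfrac34R^2+\delta^2\big)\geq\tfrac{\sqrt3}2R\delta.
\]
For $i<n<j$ we have $\|r_n\|\leq3^{i-n}R$ and $\|d_{n-1}\|\leq3^{i+1-n}R/6$. Hence
\[
\sum_{i<n<j}\|\Delta_n\|\leq\tfrac34R,\qquad\sum_{i<n<j}\ip{r_n}{\Delta_n}\geq-\tfrac14\sum_{i<n<j}\|d_{n-1}\|^2\geq-\tfrac1{128}R^2.
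\]
Let $w\in[y_{i-1},y_{j-1}]$. Then $\|w-x_i\|\leq\frac74R$, and $\|w-x_n\|\leq\delta+\frac{11}{12}R$ for $i<n<j$. Summing \eqref{b1} over $i\leq n<j$ gives
\[
\ip{Bw}{y_{i-1}-y_{j-1}}\geq\Big(\frac{\sqrt3}2-\frac7{24}-\frac18\Big)R\delta-\Big(\frac1{128}+\frac{11}{96}\Big)R^2\geq\frac{\varepsilon^2}{10}.
\]

So the points $y_{i-1}$, with $i$ good, form an infinite descending path in a compact subset of $C$, with a uniform margin. Choose two sufficiently close vertices and replace the later one by the earlier one. The modified edge is still descending, and we obtain a closed descending polygon in $C$.
\end{proof}

For the counterexamples we use the field $V=-\lambda A$. Then $y=P_C(x+Vx)$, and
\[
Zx=y+Vy-Vx\ \text{ for \eqref{T}},\qquad Zx=P_C(x+Vy)\ \text{ for \eqref{K}}.
\]
We call $y$ the \emph{predictor} of $x$. Both maps equal $x+Vy$ when the projections are inactive. A solution is a point $p\in C$ with $Vp\in N_C(p)$. Isometries and dilations of $H$ conjugate these maps and preserve the Lipschitz constant of $V$.

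The next lemma turns a finite orbit that jumps out of the support of a field into a periodic orbit of a problem without solutions.

\begin{lem}\label{close}
Fix one of the two algorithms. Let $E\subset H$ be a plane with orthonormal basis $\xi_1,\xi_2$. Let $D=E$, or else let $H=E$ and $D=\{x:\ip x{\xi_2}\geq0\}$. Write $D^\circ$ for the interior of $D$ relative to $E$. Suppose that $V_0:H\to H$ has Lipschitz constant less than $\sigma$. Let $x_0\in D^\circ$, let $x_0,\dots,x_{m+1}$ be its $Z$-orbit for $(D,V_0)$, with predictors $y_0,\dots,y_m$, and put $\Lambda=\{x_0-s\xi_1:s\geq0\}$. Assume the following conditions:
\begin{enumerate}
\item[(a)] The support $S$ of $V_0|_D$ is compact, and $\ip{V_0}{\xi_1}\geq\frac12\|V_0\|$ on $D$.
\item[(b)] $V_0(x_0-s\xi_1)=v(s)\xi_1$ for $s\geq0$, where $v$ is $\frac12$-Lipschitz and is constant on $[0,v(0)+1]$.
\item[(c)] No $x_j$ or $y_j$ with $j\leq m$ lies in $D^\circ\setminus S$, and $V_0$ takes values in $E$ near $x_m$ and $y_m$.
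\item[(d)] A smooth embedded arc $\Gamma\subset D^\circ\setminus S$ leads from $x_{m+1}$ to a point $q\in\Lambda$. The set $\Gamma\cap\Lambda$ is a nontrivial terminal segment of $\Gamma$, traversed in the direction $\xi_1$, and the half-line $\{q-s\xi_1:s\geq0\}$ misses $S$.
\end{enumerate}
Let $C\subset H$ be any unbounded closed convex set of dimension two, with $C\neq H$ if $D$ is a half-plane. Then some $\sigma$-Lipschitz field has no solution on $C$ and gives a periodic orbit of $Z$.
\end{lem}
\begin{proof}
\textbf{Step 1.} We position $C$. After an isometry its affine hull is $E$. If $D=E$, put the origin in the relative interior of $C$. Otherwise, put the origin at a boundary point with a unique supporting line, in such a way that $C\subset D$. Let $\xi\in E$ be an escape direction, with polar angle $\theta_\infty$. In the half-plane case $\xi\neq-\xi_2$, and we take $\theta_\infty\in(-\pi/2,3\pi/2)$.

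It suffices to construct the field for $C_h=h^{-1}C$ with $h>0$ small. All asymptotic notation below refers to $h\to0$. Every compact subset of $D^\circ$ eventually lies in the relative interior of $C_h$, and $P_{C_h}\to P_D$ uniformly on bounded sets. In the half-plane case, the outer unit normals of $C_h$ at boundary points in a fixed disc tend uniformly to $-\xi_2$.

\textbf{Step 2.} We add a slow field. Parametrize $\Gamma$ by arc length on $[0,\ell]$. Choose a continuous polar angle of $\Gamma'$ that is zero on the terminal segment. Extend it to a Lipschitz function $\theta_0:E\to\mathbb R$ with compact support in $D^\circ\setminus(S\cup[q,x_0])$. Choose $R$ so that the open disc of radius $R$ about the origin contains this support, $S$, $\Gamma$ and $[q,x_0]$.

Let $\zeta:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,R]$ and to $1$ on $[2R,\infty)$. Put
\[
\theta(x)=\theta_0(P_Ex)+\theta_\infty\zeta(\|P_Ex\|),\qquad F=\xi_1\cos\theta+\xi_2\sin\theta.
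\]
Then $F$ is a Lipschitz unit field, independent of $h$. It equals $\Gamma'$ on $\Gamma$, it equals $\xi_1$ near $S\cup[q,x_0]$, and it equals $\xi$ where $\|P_Ex\|\geq2R$.

Consider the problem $(C_h,V_0+hF)$. The $(m+1)$-st iterate $p'$ of $x_0$ equals $x_{m+1}+o(1)$, and $p'\in E$ by (c). The earlier iterates and their predictors stay at a fixed positive distance from $\Gamma$.

We next continue the orbit backwards along $\Lambda$, using the field $(v+h)\xi_1$. By (b), the point $x_{-1}=x_0-(v(0)+h)\xi_1$ has both predictor and image equal to $x_0$. Order $\Lambda$ in the direction $\xi_1$. The predictor map is increasing, so all points behind $x_{-1}$ have their predictors on $\Lambda$. Each step advances by at least $h$, and by exactly $h$ at points behind or near $q$. The intermediate value theorem now gives a backward orbit $x_{-1},x_{-2},\dots$ going to infinity along $\Lambda$.

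Let $q'$ be the last point of this orbit that is not ahead of $q$. Then $\|q'-q\|<h$, and the successor of $q'$ is $q'+h\xi_1$. The part of the orbit from $q'$ to $x_0$ is an orbit for $(C_h,V_0+hF)$.

\textbf{Step 3.} We close the orbit. Put $M=\lfloor\ell/h\rfloor$ and
\[
p_k=\Gamma(k\ell/M)+(1-k/M)(p'-x_{m+1})+(k/M)(q'-q),\qquad0\leq k\leq M.
\]
Then $p_0=p'$, $p_M=q'$, and $p_k-p_{k-1}=hF(p_k)+o(h)$ uniformly in $k$. Since $\Gamma$ is bi-Lipschitz, there is a fixed $\varepsilon\in(0,1/4)$ such that the balls of radius $\varepsilon h$ about the $p_k$ are disjoint.

Let $\chi$ be a Lipschitz function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
\[
V(x)=V_0(x)+hF(x)+\sum_{k=1}^M\chi\Big(\frac{\|x-p_k\|}{\varepsilon h}\Big)\big(p_k-p_{k-1}-hF(x)\big).
\]
The sum has supremum norm $o(h)$ and Lipschitz constant $o(1)$. So $V$ is $\sigma$-Lipschitz for small $h$.

For $k<M$, the point $p_k+Vp_k$ belongs to $C_h$ and equals $p_{k+1}+o(h)$. The value of $V$ there is exactly $p_{k+1}-p_k$. Hence $Zp_k=p_{k+1}$.

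The centres $p_k$ near $q$ advance in the direction $\xi_1$ and end at $q'$. The other centres stay away from $[q,x_0]$. Thus the predictor $q'+h\xi_1+o(h)$ of $q'$ lies outside all the balls, and $Zq'=q'+h\xi_1$. The sum also vanishes at all the later points at which the field was evaluated in Step 2. The orbit therefore returns to $x_0$.

\textbf{Step 4.} We check that there is no solution. Let $p\in C_h$. If $\|p\|\geq2R$, then $Vp=h\xi\notin N_{C_h}(p)$. If $p$ is a relative interior point, it suffices to see that $P_EVp\neq0$. This holds because $\ip{Vp}{\xi_1}\geq h$ on $S$, while $Vp=hF(p)+o(h)$ off $S$.

There remain the boundary points with $\|p\|<2R$, which occur only in the half-plane case. At these points both $\theta_0$ and the sum in Step 3 vanish. The polar angle of $Vp$ lies in $[-\pi/3,\pi/3]$ if $p\in S$, and between $0$ and $\theta_\infty$ otherwise. These directions stay away from $-\xi_2$. By Step 1, $Vp\notin N_{C_h}(p)$ for small $h$.
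\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) If $C$ is compact, Schauder's theorem gives a fixed point of $P_C(I-\lambda A)$. Otherwise, after a translation, $C$ is $\mathbb R\xi$ or $[0,\infty)\xi$ for a unit vector $\xi$. Suppose that there is no solution. Then $\ip{Ap}\xi$ has no zero on $C$, and we may assume it is negative. Indeed, on a line we can reverse $\xi$, and on a half-line a positive sign would make $0$ a solution.

Since $\ip{P_Cw}\xi\geq\ip w\xi$ for all $w$, both algorithms satisfy
\[
\ip{z_n-x_n}\xi\geq-\lambda\ip{Ay_n}\xi.
\]
If $\{x_n\}$ were bounded, the right side would have a positive lower bound. Then \eqref{van} would give $\ip{x_n}\xi\to\infty$, a contradiction.

(ii) Suppose first that $C$ is bounded. Let $G:C\to C$ be given by Lemma \ref{LS}, and put $V=h(G-I)\circ P_C$ with $h>0$ small. There is no solution, since $\ip{Vp}{Gp-p}>0$ on $C$. Both $C$ and $V$ are bounded, so $Z$ has bounded range. Thus $\{x_n\}$ is bounded for any admissible data with $f$ constant.

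Now let $C$ be unbounded, with escape direction $\xi$. Choose four affinely independent points of $C$ on which $\ip\xi\cdot$ is not constant. After a translation and a dilation, $C$ contains the ball of radius $3$ in a three-dimensional subspace $E$ with $\xi'=P_E\xi\neq0$. Identify the plane $\Pi=E\cap\xi^\perp$ with $\mathbb C$, and let $\Gamma$ be its unit circle.

Let $\chi:H\to[0,1]$ be Lipschitz, equal to $1$ within distance $\eta/2$ of $\Gamma$ and to $0$ beyond distance $\eta$. For large $N$, let $q$ be the root near zero of
\begin{equation}\label{root}
1+q+q^2=e^{2\pi i/N}.
\end{equation}
Then $q\to0$ and $q/|q|\to i$ as $N\to\infty$. Put
\[
Vx=\chi(x)\,qP_\Pi x+(1-\chi(x))|q|\xi.
\]
For fixed $\eta$ and large $N$ this field is $\sigma$-Lipschitz. For $x\in\Gamma$ the predictor is $(1+q)x$ and $Zx=e^{2\pi i/N}x$, so the orbit is periodic.

There is no solution where $\chi=0$. If $x\in C$ is within $\eta$ of $p\in\Gamma$, take $w=p+ip+\xi'\in C$. Then
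\[
|q|^{-1}\ip{Vx}{w-x}=\chi(x)+(1-\chi(x))\|\xi'\|^2+O\big(\eta+|q/|q|-i|\big),
\]
with an absolute implied constant. This is positive if $\eta$ is small and $N$ is large. So there is no solution, and Lemma \ref{per} proves (ii).

\emph{The positive statements in (iii) and (iv).} Let $\{x_n\}$ be bounded. If $\liminf\|x_n-y_n\|=0$, then along a subsequence $x_n$ and $y_n$ converge to the same point, which is a solution. Otherwise, Theorem \ref{alt} gives a closed descending polygon for $A\circ P_C$ in the affine hull of $C$. Let $E$ be the subspace parallel to that plane. By Lemma \ref{index}, $P_EA(P_Cw)=0$ for some $w$. Then $P_Cw\in VI(C,A)$.

\emph{The negative statements in (iii) and (iv).} By Lemma \ref{per}, it suffices to verify the hypotheses of Lemma \ref{close} in three cases.

\textbf{Case 1.} Let $\sigma>1$, and consider either algorithm. Take $D=E=\mathbb C$ and $\xi_1=\omega=e^{i\pi/3}$. Let $T$ be the triangle with vertices $0,-1,\omega^2$, and fix $1<\mu<\min\{\sigma,2\}$. Choose $\zeta:[0,\infty)\to[0,1]$ with compact support, equal to $1$ on $[0,5]$, and with a sufficiently small Lipschitz constant. Put
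\[
V_0x=-\mu\,\zeta(\|x\|)\,\omega P_Tx,\qquad x_0=-1,\qquad m=0.
\]
The Lipschitz constant of $V_0$ is less than $\sigma$. The triangle $-\omega T$ has vertices $0,\omega,1$, which gives (a). On $\Lambda$ we have $P_T=-1$, which gives (b).

Next, $y_0=-1+\mu\omega=\omega^2+(\mu-1)\omega$, so $P_Ty_0=\omega^2$ and $V_0y_0=\mu$. Hence (c) holds and $x_1=\mu-1>0$. The field vanishes near the positive real axis, which lies in the interior of the normal cone of $T$ at $0$. For (d), follow this axis out of a disc containing $S$, go around that disc, and join $\Lambda$ from behind.

In the other two cases the algorithm is \eqref{T} and $\sigma>3/4$. Fix $3/4<\rho<\min\{\sigma,1\}$, write $t_+=\max\{t,0\}$, and put
\[
g(s,t)=\tfrac12\min\{1,(3-|s+3|-t_+)_+\}.
\]
This function is $2^{-1/2}$-Lipschitz, and $g(s,t)=-s/2$ for $-1\leq s\leq0$ and $t\leq0$. In both constructions the coordinate $s$ is multiplied by $3/4$ at each step, while the distance from $D$ decays at the slower rate $\rho$. That distance produces the final jump.

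\textbf{Case 2.} Let $\dim H=2$ and $C\neq H$. Use coordinates $(s,t)$ and take $D=\{t\geq0\}$. For large $m$ put
\[
c=2(3/4)^m,\qquad t_m=-c,\qquad t_j=t_{j+1}/\rho-2c\quad(1\leq j<m).
\]
Then $\varepsilon:=-t_1\leq2cm\rho^{-m}\to0$ as $m\to\infty$. Let $k(t)=\rho(c-|t+c|)$ for $t\leq0$ and $k(t)=0$ for $t\geq0$. Note that $|k(t)|\leq\rho|t|$, that $k(t_j)=t_{j+1}$ for $j<m$, and that $k(t_m)=\rho c$. Put
\begin{gather*}
x_0=(-1-\varepsilon,\varepsilon),\qquad y_0=(-\tfrac12-\varepsilon,\varepsilon),\qquad\psi(x)=(1-20\|x-y_0\|)_+,\\
V_0(s,t)=\big(g(s,t),\,-k(t)-2\varepsilon\psi(s,t)\big).
\end{gather*}
The map $(g,-k)$ is $\rho$-Lipschitz on each of the half-planes $t\leq0$ and $t\geq0$, and hence on $H$. So $V_0$ has Lipschitz constant at most $\rho+40\varepsilon<\sigma$ for large $m$. The set $S$ is the triangle $0\leq t\leq3-|s+3|$. Condition (a) holds because $g\geq1/5$ on the support of $\psi$, and (b) follows from the formula for $g$.

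The predictor of $x_0$ is $y_0$, and $x_1=(s_1,t_1)$ with $s_1=-\frac34-\varepsilon$. Put $s_j=(3/4)^{j-1}s_1$. For $1\leq j\leq m$, induction gives
\[
x_j=(s_j,t_j),\qquad y_j=(s_j/2,0),\qquad x_{j+1}=(3s_j/4,k(t_j)).
\]
Here $\psi$ vanishes at $x_j$ and $y_j$ for small $\varepsilon$, because $(3/4)^j$ and $\frac12(3/4)^j$ differ from $\frac12$ by at least $\frac1{16}$ for all $j\geq1$. Thus (c) holds.

Finally, $x_{m+1}=(s_{m+1},\rho c)$ and $\rho c>|s_{m+1}|$. So $x_{m+1}\in D^\circ\setminus S$. For (d), pass above the triangle and join $\Lambda$ on its left.

\textbf{Case 3.} Let $\dim H\geq3$. Take $D=E$ and a unit vector $\xi_3\perp E$. Write $(s,t,\tau)$ for the components along $\xi_1,\xi_2,\xi_3$. Fix $\kappa>0$ with $\rho+\kappa<\sigma$, and put
\[
c=2\kappa^{-1}(3/4)^m,\qquad\tau_m=c,\qquad\tau_j=\tau_{j+1}/\rho+2c\quad(1\leq j<m).
\]
Again $\varepsilon:=\tau_1\to0$ as $m\to\infty$. Let $x_0=-\xi_1$, $y_0=-\frac12\xi_1$ and $\psi(x)=(1-20\|x-y_0\|)_+$. Define
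\[
V_0=\big(g(s,|t|)-\kappa(c-|\tau-c|)_+\big)\xi_1+\big(\varepsilon\psi-\rho(\tau-2c)_+\big)\xi_3.
\]
Its Lipschitz constant is at most $\rho+\kappa+20\varepsilon<\sigma$ for large $m$. The set $S$ is the square $|s+3|+|t|\leq3$ in $E$, and (a) and (b) hold as before.

With $s_j=-(3/4)^j$, the orbit satisfies
\[
x_j=(s_j,0,\tau_j)\quad(1\leq j\leq m),\qquad y_j=(s_j/2,0,0)\quad(0\leq j<m).
\]
Since $\kappa c=-2s_m$, the last step is
\[
V_0x_m=\tfrac32s_m\xi_1,\quad y_m=\tfrac52s_m\xi_1,\quad V_0y_m=-\tfrac54s_m\xi_1,\quad x_{m+1}=-\tfrac14s_m\xi_1.
\]
The $\xi_3$-component of $V_0$ vanishes near $x_m$ and $y_m$, so (c) holds. The point $x_{m+1}$ lies in $E\setminus S$, and an arc around the square gives (d). This proves (iv).

The last assertion of the theorem follows from (i)--(iv).
\end{proof}

Every smooth planar field satisfies the Frobenius integrability condition. For analytic operators, this condition can replace the restriction on the dimension.

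\begin{cor}\label{analytic}
Let $H=\mathbb R^d$, and let $A$ be $L$-Lipschitz and real analytic. Suppose that the form $\Omega=\sum A_i\,dx_i$ satisfies $\Omega\wedge d\Omega=0$. If $\lambda L<1/6$, or if $C=H$ and $\lambda L<1$, then \eqref{imp} holds for both algorithms and all admissible data.
\end{cor}
\begin{proof}
By Theorem \ref{main} we may assume $d\geq3$. Suppose that $\{x_n\}$ is bounded and $VI(C,A)=\emptyset$. Then $\liminf\|x_n-y_n\|>0$, so Theorem \ref{alt} gives a closed descending polygon for $A$ in $C$.

The open set $U=\{A\neq0\}$ contains $C$, and $\Omega$ defines an analytic foliation of codimension one on $U$. Rounding the corners of the polygon and perturbing it slightly gives a closed transversal. It is null-homotopic in $U$ because $C$ is convex. This contradicts Lemma \ref{Hae}.
\end{proof}

\begin{op}
Let $C\neq H$ be unbounded and two-dimensional. The supremum of the $\sigma$ for which $C$ is $\sigma$-certifying for \eqref{T} lies in $[1/6,3/4]$. What is its value, and does it depend on $C$ and $H$?
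\end{op}

\section{Examples}
In all three examples $C=H$, so the two algorithms coincide. The first shows that, in the plane, the condition $\liminf\|x_n-y_n\|=0$ can be dropped even though it does not follow from boundedness.

\begin{ex}
Let $H=\mathbb C$ and $\lambda Ax=-qx$, with $q$ as in \eqref{root}. Then $\lambda L=|q|$ is as small as we wish, and $Z$ is the rotation by $2\pi/N$. By Lemma \ref{per}, the sequence $x_n=e^{2\pi in/N}$ is generated by admissible data. Here $\|x_n-y_n\|=|q|$ for all $n$. The only solution is $0$, and every iterate is at distance $1$ from it.
\end{ex}

The second example shows why Theorem \ref{descent} needs an arc.

\begin{ex}
Let $H=\mathbb C$ and $Bx=qx$, where $q=\sigma e^{i\vartheta}$ and $0<\vartheta<\pi/3$. For $x=1$ we have $z=1-q+q^2$. As $\sigma\uparrow1$,
\[
\ip{Bz}{z-x}=-\sigma^2\operatorname{Re}\big((1-q+q^2)(1-\bar q)\big)\longrightarrow(2\cos\vartheta-1)(1-\cos\vartheta)>0.
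\]
So the segment $[x,z]$ is not descending when $\sigma$ is close to $1$.
\end{ex}

The last example shows that analyticity cannot be replaced by smoothness in Corollary \ref{analytic}. It also shows that \eqref{imp} can fail without errors and with coefficients $\alpha_n$ proportional to $1/(n+1)$.

\begin{ex}
Use cylindrical coordinates $(r,\vartheta,t)$ in $H=\mathbb R^3$, and let $\delta$ be the distance to the circle $\{r=3,\ t=0\}$. Let $\chi$ be a smooth function of $\delta$ with values in $[0,1]$, equal to $1$ for $\delta\leq\frac12$ and to $0$ for $\delta\geq1$. Put
\[
u=(1-\chi)(2+\arctan t-r^2)+\chi\,(\tfrac12\delta^2-1).
\]
Let $a:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-\frac12]$, positive on $(-\infty,0)$, and zero on $[0,\infty)$. Define
\[
A=\nabla u+a(u)\nabla\vartheta.
\]
The second term vanishes for $r^2<2-\pi/2$. Thus $A$ is smooth on $\mathbb R^3$, and its derivative is bounded. The form $\Omega=du+a(u)\,d\vartheta$ satisfies $\Omega\wedge d\Omega=0$.

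The two terms of $A$ are orthogonal. The second is nonzero where $u<0$. Where $u\geq0$ we have $\delta>1$, and hence $\partial_tu>0$. Therefore $VI(H,A)=\emptyset$.

For $\delta\leq\frac12$ we have $A=\nabla(\delta^2/2)+\nabla\vartheta$. So, if $\delta(x)\leq\frac14$ and $\lambda$ is small,
\[
\delta(Zx)\leq(1-\lambda)\delta(x)+O(\lambda^2)\leq\tfrac14-\tfrac\lambda8.
\]
Take $f\equiv0$, $e_n=0$, $\alpha_n=\lambda/(32(n+1))$ and $\beta_n=1-\alpha_n$. If $\delta(x_n)\leq\frac14$, then $\|x_{n+1}-z_n\|\leq4\alpha_n\leq\lambda/8$, and so $\delta(x_{n+1})\leq\frac14$. Every sequence that starts in the solid torus $\{\delta\leq\frac14\}$ is therefore bounded.
\end{ex}

\begin{thebibliography}{99}

\bibitem{br} L. E. J. Brouwer, Beweis des ebenen Translationssatzes, Math. Ann. 72 (1912), 37--54.

\bibitem{bp} F. E. Browder and W. V. Petryshyn, The solution by iteration of nonlinear functional equations in Banach spaces, Bull. Amer. Math. Soc. 72 (1966), 571--575.

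\bibitem{bk} R. E. Bruck, On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, J. Math. Anal. Appl. 61 (1977), 159--164.

\bibitem{cnp} F. Chorobura, I. Necoara and J.-C. Pesquet, An adaptive forward-backward-forward splitting algorithm for solving pseudo-monotone inclusions, arXiv:2503.01070 (2025).

\bibitem{ddj} J. Diakonikolas, C. Daskalakis and M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, Proceedings of AISTATS (2021).

\bibitem{fr} J. Franks, Generalizations of the Poincar\'e--Birkhoff theorem, Ann. of Math. 128 (1988), 139--151.

\bibitem{gosa} M. Ghadampour, D. O'Regan, E. Soori and R. P. Agarwal, A generalized strong convergence algorithm in the presence of errors for variational inequality problems in Hilbert spaces, arXiv preprint (March 2021).

\bibitem{ha} A. Haefliger, Structures feuillet\'ees et cohomologie \`a valeur dans un faisceau de groupo\"ides, Comment. Math. Helv. 32 (1958), 248--329.

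\bibitem{ho} H. Hopf, \"Uber die Drehung der Tangenten und Sehnen ebener Kurven, Compositio Math. 2 (1935), 50--62.

\bibitem{hmc} Y.-P. Hsieh, P. Mertikopoulos and V. Cevher, The limits of min-max optimization algorithms: convergence to spurious non-critical sets, Proceedings of ICML (2021).

\bibitem{hr} L. Hurwicz and M. K. Richter, Ville axioms and consumer theory, Econometrica 47 (1979), 603--619.

\bibitem{ko} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747--756.

\bibitem{lc} P. Le Calvez, Une version feuillet\'ee du th\'eor\`eme de translation de Brouwer, Comment. Math. Helv. 79 (2004), 229--259.

\bibitem{ls} P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633--639.

\bibitem{ma} J. L. Massera, The existence of periodic solutions of systems of differential equations, Duke Math. J. 17 (1950), 457--475.

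\bibitem{mo} A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46--55.

\bibitem{nprs} T. P. Nguyen, E. Pauwels, E. Richard and B. W. Suter, Extragradient method in optimization: convergence and complexity, J. Optim. Theory Appl. 176 (2018), 137--162.

\bibitem{ro} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

\bibitem{sfj} A. Soleymani, G. Farina and P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691 (2026).

\bibitem{th} D. V. Thong and D. V. Hieu, Weak and strong convergence theorems for variational inequality problems, Numer. Algorithms 78 (2018), 1045--1060.

\bibitem{ts} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.

\bibitem{wxz} Y. J. Wang, N. H. Xiu and J. Z. Zhang, Modified extragradient method for variational inequalities and verification of solution existence, J. Optim. Theory Appl. 119 (2003), 167--183.

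\bibitem{wi} F. W. Wilson, On the minimal sets of non-singular vector fields, Ann. of Math. 84 (1966), 529--536.

\end{thebibliography}

\end{document}
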